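# A SHORT PROOF OF THE RESTART AND CONVERGENCE THEOREMS FOR THE ARNOLDI APPROXIMATION OF MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiermann and Ernst showed how to restart the Arnoldi approximation of $f(A)\boldsymbol b$ and proved that the restarted method converges superlinearly for entire functions of order one. We derive both results from polynomial division. The restart formula is the error formula applied to the block Hessenberg matrix itself. Convergence follows from a two-term recurrence and the triangle inequality, with no integral formula for the interpolation error, and is superlinear for every entire function. We obtain the factorial error bound of Eiermann and Ernst for functions of exponential type. We also show that it extends to no other entire function, so that their hypothesis "order one" must be read as including finite type.

**Key words.** matrix function, restarted Arnoldi method, polynomial interpolation, superlinear convergence

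**AMS subject classifications.** 65F60, 65F10, 41A05

## 1. Introduction.

The Arnoldi method approximates the vector

$$f(A)\boldsymbol b,\qquad A\in\mathbb C^{n\times n},\quad \boldsymbol 0\ne\boldsymbol b\in\mathbb C^n,$$

from a Krylov space whose whole basis must be kept in memory. Eiermann and Ernst [4] showed how to work instead in short cycles, discarding the basis after each one. Later developments are surveyed in [1, 7].

Their main result has an algebraic and an analytic part, and we prove both. The algebraic part [4, Theorem 3.4] says that a new cycle changes the approximation by an Arnoldi approximation for a divided difference of $f$. The analytic part [4, Theorem 4.2] concerns polynomials $q_{m-1}$ of degree less than $m$ that interpolate $f$ at $m$ arbitrary nodes in the field of values $W(A)$. It asserts, for entire $f$ of order one, that

$$\|f(A)\boldsymbol b-q_{m-1}(A)\boldsymbol b\|\le C\,\frac{\kappa^{m-1}}{(m-1)!}\,\|\boldsymbol b\|,\qquad m\ge1, \tag{1.1}$$

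with $C$ and $\kappa$ independent of $m$. Superlinear convergence of the restarted method is deduced from this [4, Corollary 4.3].

One qualification is necessary. If "order one" includes infinite type, then (1.1) is false, for example for $f=1/\Gamma$. We prove (1.1) for all entire $f$ of *exponential type*, meaning that $|f(\lambda)|\le Me^{\tau|\lambda|}$ for some $M,\tau>0$ (see [2]). These are exactly the entire functions for which it holds for all $A$, $\boldsymbol b$, and nodes in $W(A)$. Superlinear convergence needs no such qualification, and we prove it for every entire function.

In [4], the restart formula comes from an identity between Hermite interpolants and a block-by-block evaluation of three matrix polynomials. Divided differences are also the basis of [10], while the treatments in [6, 8] use integral representations and assume that $f$ has one. The proof of (1.1) in [4] combines Hermite's contour integral, a resolvent estimate, and a theorem on best polynomial approximation of entire functions. Two shorter routes are known. One balances the contour in Hermite's formula against the growth of $f$ (see [7, section 3.3]). The other uses the estimate of Kurbatov and Kurbatova [11, Theorem 1], obtained by substituting $A$ into the Hermite–Genocchi integral over a simplex.

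All three routes to (1.1) require an integral representation of the interpolation error, valid for repeated complex nodes, and its extension to a matrix argument. Our proof needs no representation of the error. It observes that the bound on the error for $\lambda^j$ at most grows by the factor $3\|A\|$ when $j$ increases by one, and then sums the Taylor series.

Section 2 sets up the notation and proves the error formula, and section 3 obtains the restart formula from it. Section 4 contains the convergence proof. Section 5 shows that the type condition and the factor 3 are needed. No result of [4] is assumed.

## 2. Matrix functions and polynomial division.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\boldsymbol e_j$ is the $j$th coordinate vector of the appropriate length.

### 2.1. Interpolants and divided differences.

Let $w$ be a monic polynomial of degree $m\ge0$. The *data of $f$ on $w$* are the first $\mu$ Taylor coefficients of $f$ at each zero of $w$, where $\mu$ is the multiplicity of that zero. If they exist, we say that $f$ is *defined on $w$*. We then write $I_wf$ for the polynomial of degree less than $m$ with the same data, with $I_1f=0$, and put

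$$E_wf:=f-I_wf,\qquad \Delta_wf:=\frac{E_wf}{w}.$$

At a zero of $w$, the quotient is formed by dividing Taylor expansions. As usual, $f(B):=[I_uf](B)$, where $u$ is the minimal polynomial of the matrix $B$.

For a polynomial $f$, the identity

$$f=I_wf+w\,\Delta_wf \tag{2.1}$$

is division with remainder. Thus *$E_wf$ is the only multiple of $w$ that differs from $f$ by a polynomial of degree less than $m$.* Dividing first by $w$ and then by a monic $u$ gives the same quotient as dividing by $wu$, so $\Delta_u\Delta_w=\Delta_{wu}$.

*Remark 2.1.* The data of $f$ on $wu$ determine $I_wf$ and the data of $\Delta_wf$ on $u$. Hence they determine $[\Delta_wf](B)$ if $u(B)=O$, and they determine $f(B)$ if $(wu)(B)=O$. In an identity between such quantities we may therefore replace $f$ by the polynomial $I_{wu}f$. In particular, sections 2 and 3 require no analyticity.

### 2.2. The error formula.

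By a *decomposition* of $A$ we mean a relation

$$AV=VH+\eta\,\boldsymbol v\boldsymbol e_m^\top, \tag{2.2}$$

where $V\in\mathbb C^{n\times m}$, $\boldsymbol v\in\mathbb C^n$, $\eta\in\mathbb C$, and $H=[h_{ij}]\in\mathbb C^{m\times m}$ is upper Hessenberg. As in [5], the columns of $V$ may be linearly dependent. We attach to (2.2) the quantities

$$w(\lambda):=\det(\lambda I-H),\qquad \gamma:=\eta\,h_{21}h_{32}\cdots h_{m,m-1}.$$

If $\boldsymbol b=\beta V\boldsymbol e_1$, the associated approximation of $f(A)\boldsymbol b$ is $\beta Vf(H)\boldsymbol e_1$. The Arnoldi process yields a decomposition with $\beta=\|\boldsymbol b\|$, $V^*V=I$, and $H=V^*AV$.

The next lemma and its proof condense [4, Lemma 2.2, Theorems 2.4 and 2.6]. The first identity goes back to Saad [12].

**Lemma 2.2.** *Given (2.2), let $f$ be defined on $wu$, where $u$ is the minimal polynomial of $A$. Then*

$$Vf(H)\boldsymbol e_1=[I_wf](A)V\boldsymbol e_1, \tag{2.3}$$

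$$f(A)V\boldsymbol e_1=Vf(H)\boldsymbol e_1+\gamma\,[\Delta_wf](A)\boldsymbol v. \tag{2.4}$$

*Proof.* By Remark 2.1 we may take $f$ to be a polynomial. Since $H$ is Hessenberg, $\eta\,\boldsymbol e_m^\top H^j\boldsymbol e_1$ equals $0$ for $j<m-1$ and $\gamma$ for $j=m-1$. Multiplying (2.2) by $H^j\boldsymbol e_1$ for $j=0,\dots,m-1$ in turn gives

$$A^jV\boldsymbol e_1=VH^j\boldsymbol e_1\quad(j<m),\qquad A^mV\boldsymbol e_1=VH^m\boldsymbol e_1+\gamma\boldsymbol v.$$

By the Cayley–Hamilton theorem, $w(H)=O$, and hence $f(H)=[I_wf](H)$. The display therefore yields both (2.3) and $w(A)V\boldsymbol e_1=\gamma\boldsymbol v$. Evaluating (2.1) at $A$ and multiplying by $V\boldsymbol e_1$ gives (2.4). □

## 3. The restarted approximation.

### 3.1. One restart.

Take two decompositions, the second starting where the first ends:

$$AV_i=V_iH_i+\eta_i\boldsymbol v_i\boldsymbol e_{m_i}^\top\quad(i=1,2),\qquad V_2\boldsymbol e_1=\boldsymbol v_1.$$

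Let $w_i$ and $\gamma_i$ be their attached quantities. Together they form the decomposition

$$A[V_1,V_2]=[V_1,V_2]H+\eta_2\boldsymbol v_2\boldsymbol e_{m_1+m_2}^\top,\qquad 
H=\begin{bmatrix}H_1&O\\ \eta_1\boldsymbol e_1\boldsymbol e_{m_1}^\top&H_2\end{bmatrix}, \tag{3.1}$$

whose attached quantities are $w_1w_2$ and $\gamma_1\gamma_2$. The following is [4, Theorem 3.4], with unequal cycle lengths allowed.

**Theorem 3.1.** *Let $\boldsymbol b=\beta V_1\boldsymbol e_1$ and let $f$ be defined on $w_1w_2$. The approximation associated with (3.1) satisfies*

$$\beta[V_1,V_2]f(H)\boldsymbol e_1=\beta V_1f(H_1)\boldsymbol e_1+\beta\gamma_1V_2[\Delta_{w_1}f](H_2)\boldsymbol e_1.$$

*Proof.* By Remark 2.1 we may take $f$ to be a polynomial. The two block columns of $H$ read

$$H\begin{bmatrix}I\\O\end{bmatrix}=\begin{bmatrix}I\\O\end{bmatrix}H_1+\eta_1\begin{bmatrix}\boldsymbol 0\\\boldsymbol e_1\end{bmatrix}\boldsymbol e_{m_1}^\top,\qquad 
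H\begin{bmatrix}O\\I\end{bmatrix}=\begin{bmatrix}O\\I\end{bmatrix}H_2 .$$

The first relation is a decomposition of $H$ itself. Applying (2.4) to it and then using the second relation gives

$$f(H)\boldsymbol e_1=\begin{bmatrix}f(H_1)\boldsymbol e_1\\ \boldsymbol 0\end{bmatrix}+\gamma_1[\Delta_{w_1}f](H)\begin{bmatrix}\boldsymbol 0\\\boldsymbol e_1\end{bmatrix}
=\begin{bmatrix}f(H_1)\boldsymbol e_1\\ \gamma_1[\Delta_{w_1}f](H_2)\boldsymbol e_1\end{bmatrix}.$$

Multiply by $\beta[V_1,V_2]$. □

In the setting of [4], $H$ is unreduced, so its minimal polynomial is $w_1w_2$. Our hypothesis on $f$ then says only that $f(H)$ exists.

### 3.2. Repeated restarts.

Put $\beta=\|\boldsymbol b\|$, $\boldsymbol v_0=\boldsymbol b/\beta$, $\boldsymbol f^{(0)}=\boldsymbol 0$, and $g_0=f$. Cycle $k$ of the restarted method [4, Algorithm 1] runs $m_k\ge1$ Arnoldi steps from $\boldsymbol v_{k-1}$, obtains $AV_k=V_kH_k+\eta_k\boldsymbol v_k\boldsymbol e_{m_k}^\top$, and sets

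$$\boldsymbol f^{(k)}:=\boldsymbol f^{(k-1)}+\beta\gamma_1\cdots\gamma_{k-1}V_k\,g_{k-1}(H_k)\boldsymbol e_1,\qquad g_k:=\Delta_{w_k}g_{k-1}.$$

The method stops if $\eta_k=0$.

Suppose that $f$ is defined on $w_1\cdots w_k$. Join the first $k$ cycles as in (3.1), and call the resulting matrices $\widehat V_k$ and $\widehat H_k$. Since $g_{k-1}=\Delta_{w_1\cdots w_{k-1}}f$, the update above is Theorem 3.1 with the first $k-1$ cycles as the first decomposition. Induction on $k$, followed by (2.3), gives

$$\boldsymbol f^{(k)}=\beta\widehat V_kf(\widehat H_k)\boldsymbol e_1=[I_{w_1\cdots w_k}f](A)\boldsymbol b. \tag{3.2}$$

The middle expression is the iterate of [4, Algorithm 2]. Thus both versions of the method interpolate $f$ at the eigenvalues of $H_1,\dots,H_k$.

## 4. Convergence.

### 4.1. The interpolation error and the Taylor tail.

The following estimate uses only section 2.1.

**Lemma 4.1.** *Let $f(\lambda)=\sum_{j\ge0}a_j\lambda^j$ be entire and let $\alpha\ge\|A\|$. If $w$ is monic of degree $m$ and all its zeros have modulus at most $\alpha$, then*

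$$\|f(A)-[I_wf](A)\|\le\sum_{j\ge m}|a_j|(3\alpha)^j. \tag{4.1}$$

*Proof.* We show by induction on $j$, for all such $w$ of all degrees at once, that

$$\|[E_w\lambda^j](A)\|\le(3\alpha)^j. \tag{4.2}$$

This is clear if $j=0$, since $E_w1$ is $0$ or $1$, and if $w=1$, since $E_1\lambda^j=\lambda^j$. Otherwise write $w=(\lambda-\vartheta)u$. Then

$$E_w\lambda^{j}=\vartheta\,E_w\lambda^{j-1}+(\lambda-\vartheta)\,E_u\lambda^{j-1}, \tag{4.3}$$

because the right side is a multiple of $w$ and differs from $\lambda^j$ by $\vartheta I_w\lambda^{j-1}+(\lambda-\vartheta)I_u\lambda^{j-1}$, which has degree less than $m$. Since $|\vartheta|+\|A-\vartheta I\|\le3\alpha$, evaluating (4.3) at $A$ completes the induction.

The interpolant $I_wf$ depends linearly on finitely many values of $f$ and its derivatives, and these may be computed termwise from the series. Hence $[E_wf](A)=\sum_ja_j[E_w\lambda^j](A)$. The terms with $j<m$ vanish, and (4.2) bounds the rest. □

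### 4.2. Rates of convergence.

Part (a) of the next theorem is [4, Theorem 4.2] with the type condition made explicit.

**Theorem 4.2.** *Let $f$ be entire. For each $m\ge1$, let $q_{m-1}$ be the Hermite interpolant of $f$ at any $m$ nodes in $W(A)$, counted with multiplicity, and put $\varepsilon_m:=\|f(A)-q_{m-1}(A)\|$.*

(a) *If $|f(\lambda)|\le Me^{\tau|\lambda|}$ on $\mathbb C$ with $M,\tau>0$, then (1.1) holds with $\kappa=3e\tau\|A\|$ and $C=M\kappa e^\kappa$.*

(b) *Without any growth condition, $\varepsilon_m^{1/m}\to0$.*

*Proof.* Points of $W(A)$ have modulus at most $\alpha:=\|A\|$, so (4.1) applies.

(a) For $j\ge1$, Cauchy's inequality on $|\lambda|=j/\tau$ gives $|a_j|\le M(e\tau/j)^j\le M(e\tau)^j/j!$. Using $(m+i)!\ge m!\,i!$, we get

$$\varepsilon_m\le M\sum_{j\ge m}\frac{\kappa^j}{j!}\le Me^\kappa\frac{\kappa^m}{m!}\le C\frac{\kappa^{m-1}}{(m-1)!}.$$

(b) For every $s>1$ we have $\varepsilon_m\le s^{-m}\sum_{j\ge0}|a_j|(3\alpha s)^j$, and the series converges. Hence $\limsup\varepsilon_m^{1/m}\le1/s$. □

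**Corollary 4.3.** *Let $f$ be entire, let the cycle lengths be arbitrary, and put $N_k=m_1+\dots+m_k$. The restarted Arnoldi method either stops with $\boldsymbol f^{(k)}=f(A)\boldsymbol b$ or converges superlinearly:*

$$\|f(A)\boldsymbol b-\boldsymbol f^{(k)}\|^{1/N_k}\to0.$$

*If $f$ is of exponential type, the error obeys the bound (1.1) with $m=N_k$.*

*Proof.* If $\eta_k=0$, then (2.4) for the joined decomposition shows that $\boldsymbol f^{(k)}$ is exact. The eigenvalues of $H_i=V_i^*AV_i$ lie in $W(A)$, so the other claims follow from (3.2) and Theorem 4.2. □

This contains [4, Corollary 4.3] for all functions of order one, including those of infinite type.

*Remark 4.4.* The ingredients of Lemma 4.1 are classical. After division by $w$, (4.3) is the product rule for divided differences with one linear factor [3]. A variant of that rule serves a different purpose in [4, (4.10)]. Saad [12] bounded the unrestarted Arnoldi error for the exponential by a Taylor tail, and Guyker [9] estimated the interpolation error of scalar power series at equally spaced nodes. What we contribute is the use of the induction (4.2), over all nodal polynomials at once, in place of a remainder formula. The integral methods cited in section 1 remain preferable for sharp constants and for functions with singularities near $W(A)$.

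## 5. Two examples.

### 5.1. Exponential type is necessary.

Let $f(\lambda)=\sum_ja_j\lambda^j$ be entire, and apply the method with all cycle lengths equal to one to

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\boldsymbol b=\boldsymbol e_1.$$

The Arnoldi vectors alternate between $\boldsymbol e_1$ and $\boldsymbol e_2$, and every $H_k$ is zero. All nodes therefore equal $0\in W(A)$, and (3.2) gives $\boldsymbol f^{(m)}=\sum_{j<m}a_jA^j\boldsymbol b$. If (1.1) holds for these nodes with some $C,\kappa\ge0$, then

$$|a_m|=\|\boldsymbol f^{(m+1)}-\boldsymbol f^{(m)}\|\le C\frac{\kappa^{m-1}}{(m-1)!}+C\frac{\kappa^m}{m!},\qquad m\ge1.$$

Summing gives $|f(\lambda)|\le|a_0|+C(1+|\lambda|)e^{\kappa|\lambda|}$, so $f$ is of exponential type. Theorem 4.2(a) thus covers every entire function for which the conclusion of [4, Theorem 4.2] holds in general.

The entire function $1/\Gamma$ has order one [13, Chapter VIII]. It is not of exponential type, because the reflection formula gives $|1/\Gamma(\tfrac12-j)|=\Gamma(j+\tfrac12)/\pi$ for $j=1,2,\dots$. Hence (1.1) fails for this function, even at nodes produced by the restarted method.

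### 5.2. The factor 3 is optimal.

Take $A=\operatorname{diag}(1,-1)$, $\alpha=1$, and $w=(\lambda-1)^m$. Suppose that Lemma 4.1 held with some $0<c<3$ in place of $3$. Applied to monomials, it would give $\|[E_w\lambda^j](A)\|\le c^j$.

The series $r(\lambda)=1/(3-\lambda)=\sum_j3^{-j-1}\lambda^j$ converges in a neighborhood of $\pm1$, so termwise summation would give

$$\|[E_wr](A)\|\le\sum_{j\ge m}3^{-j-1}c^j\to0\qquad(m\to\infty).$$

However, $E_wr=wr/w(3)$, because this function has zero data on $w$ and differs from $r$ by a polynomial of degree less than $m$. Its modulus at the eigenvalue $-1$ is $1/4$ for every $m$, a contradiction.

## 6. Conclusions.

The restart formula of Eiermann and Ernst is a special case of their error formula, and their convergence theorem reduces to the recurrence (4.3) for monomials. Apart from basic linear algebra, the proofs use only polynomial division, termwise differentiation of power series, and Cauchy's inequality for Taylor coefficients. In exact arithmetic they give superlinear convergence for all entire functions and all cycle lengths. They give the factorial bound (1.1) for functions of exponential type, the largest class of entire functions for which that bound holds in general.
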